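# Considerations Concerning One Regularization Parameter for All Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bauer's Bayesian model for linear inverse problems, a good deterministic cut-off index for one norm of the Hilbert scale is, under his regularity assumptions, good for the others. This transfer can fail for an index computed from the data. We construct a parameter choice rule which attains the Bayes risk up to one constant factor in all Banach norms and for all linear functionals simultaneously. It uses neither the prior, nor the noise level, nor the colour of the noise, but only crude bounds for their rates of change. We also determine exactly the operators for which this is possible. For every other operator there is a fixed quadratic loss in which no estimator is order optimal.

AMS classification scheme numbers: 65J22, 62C10, 62G05

## 1. Introduction

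Let $A$ be a compact operator and suppose that $x$ is reconstructed from $y^\delta=Ax+\delta\xi$ by spectral cut-off. A reconstruction usually serves several purposes: it is plotted, integrated, differentiated or mapped back to the data space. Each purpose has its own norm, so one would like a regularization parameter which is good in all of them.

Bauer [1] considered Gaussian $x$ and $\xi$ with unknown monotone variances. He observed that the index at which the variances of signal and noise intersect does not depend on the norm $\|A^p\cdot\|$. Under an "equal behavior" condition he concluded that optimality in one such norm carries over to the others [1, Theorem 4.14]. This concerns deterministic parameters. We ask whether a parameter *computed from the data* can be optimal in all norms, inside and outside the Hilbert scale, and for which operators.

The closest earlier result is due to Bauer and Reiß [2]. They prove an oracle inequality for the quasi-optimality criterion in this model. It is for one norm, and it requires a subsampling along which both bias and variance change geometrically. Jahn [3] obtains an oracle inequality in probability for polynomial spectra and white noise of unknown level. Kindermann, Pereverzyev and Pilipenko [4] give rates for linear functionals under quasi-optimality, which in general are not the optimal ones.

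With information on the noise, more is known about several norms. Blanchard, Hoffmann and Reiß [5] transfer bounds from the prediction norm to the solution norm. Blanchard, Mathé and Mücke [6] note that such a transfer is not automatic, and construct one Lepskii parameter for an interval of a Hilbert scale. Schmidt-Hieber [7] adapts to all $L^p$ losses in direct white noise.

Our answer depends on one property of the singular values. Call $A$ *spread* if the geometric mean of the singular values $\sigma(j)\ge\tau\sigma(k)$, $j\ge k$, is $o(\sigma(k))$ as $\tau\to0$, uniformly in $k$. Logarithmic, polynomial and exponential decay all have this property. We prove the following (Theorem 4.1).

- If $A$ is spread, one explicit data-driven cut-off attains the Bayes risk up to a constant. The constant does not depend on the norm, and it is uniform over the priors and noise colours of Section 2. No equal behavior condition and no geometric decay of the bias is needed.
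- If $A$ is not spread, optimality fails already for one fixed quadratic loss, whatever estimator is used.

In particular no logarithm is lost for linear functionals, in contrast to minimax adaptation [8].

The rule looks for the point where the Picard plot turns upward. Locating this point is an established practical idea [9, 10, 11], and an analogy with change point detection is suggested in [2, Section 5]. We use a cumulative sum in the sense of Page [12]. The lower bound uses two-point arguments of the kind found in [8, 13].

## 2. Prior Assumptions

### 2.1. Operator

Let $A$ be compact, self-adjoint and positive definite on a separable real Hilbert space $\mathcal X$. Thus $Au_k=\sigma(k)u_k$ for an orthonormal basis $\{u_k\}_{k\ge1}$, and $\sigma(k)>0$ is nonincreasing with limit $0$. The operator is known. We put
$$t_k=\ln\sigma(k)^{-2},\qquad h=\sup_k\,(t_{k+1}-t_k)\in(0,\infty].$$

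### 2.2. Data and Regularization

The coefficients $x_k=\langle x,u_k\rangle\sim\mathcal N(0,\gamma(k)^2)$ and $\langle\xi,u_k\rangle\sim\mathcal N(0,\varepsilon(k)^2)$ are all independent. We observe
$$z_k=\sigma(k)^{-1}\langle y^\delta,u_k\rangle=x_k+\eta_k ,$$
where $x_k$ and $\eta_k$ have the positive variances
$$a_k=\gamma(k)^2,\qquad b_k=\delta^2\varepsilon(k)^2\sigma(k)^{-2}.$$
The pair $(a,b)$ is called a *model*. The regularized solutions are $x_n^\delta=\sum_{k\le n}z_ku_k$ for $n\ge1$. A *rule* is a measurable function $\hat n=\hat n(z)$ with values in $\mathbb N$.

### 2.3. The Solution x

As in [1], the prior is monotone and decays at most exponentially. For some $0<c<1$,
$$c\,a_k\le a_{k+1}\le a_k,\qquad \sum_k a_k<\infty. \tag{1}$$

### 2.4. The Error Element ξ

For some $0<q<r$ we assume that $\sigma(k)^{2q}b_k$ is nondecreasing and $\sigma(k)^{2r}b_k$ is nonincreasing, i.e.
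$$e^{q(t_j-t_k)}\le b_j/b_k\le e^{r(t_j-t_k)}\qquad(j\ge k). \tag{2}$$
This covers $\varepsilon=\sigma^{1-p}$ for $q\le p\le r$, where $p=1$ is white noise. The local exponent may also vary arbitrarily in $[q,r]$. Finally, signal and noise should intersect:
$$a_1\ge b_1. \tag{3}$$
The set of models fulfilling (1)–(3) is denoted by $\mathcal M(c,q,r)$.

### 2.5. Losses

A *loss* is given by a separable Banach space $B$ and vectors $e_k\in B$. We write $Tf=\sum_k\langle f,u_k\rangle e_k$. The loss is *admissible* for a model if the series $Tx$ converges almost surely.

Every bounded operator $T:\mathcal X\to B$ is admissible, in particular $A^p$ for $p\ge0$ and every bounded functional. Sobolev norms, uniform norms and point evaluations are admissible whenever the expansion of $x$ converges in them. The benchmark is the Bayes risk
$$R(T)=\inf_f\ \mathbb E\|Tx-f(z)\|^2 ,$$
where $f$ runs through all measurable $B$-valued estimators. These may depend on the model and on $T$, so $R(T)$ is at most the risk of the best cut-off for $T$.

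## 3. First Considerations

### 3.1. Abbreviations

We use
$$v_k=a_k+b_k,\qquad m_k=\min\{a_k,b_k\},\qquad s_k=a_k/b_k,\qquad Z_k=z_k/\sqrt{v_k}.$$
The $Z_k$ are independent and standard normal. The sequence $s_k$ is nonincreasing with limit $0$, and $n_0=\max\{k:s_k\ge1\}$ is the intersection index. For a standard normal $Z$ we have $\mathbb E|Z|^{1/2}\le1$ and $\mathbb E|Z|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. Jensen's inequality gives
$$\mathbb E|Z|^{\theta/2}\le2^{|\theta|}\qquad(|\theta|\le1). \tag{4}$$

### 3.2. Expectations

We need two standard facts [14, Chapters 2–4]. Let $S=\sum g_kf_k$ be an almost surely convergent series in $B$ with independent standard normal $g_k$ and partial sums $S_j$.

- The series converges in every $L^p$, $p<\infty$. Moreover $(\mathbb E\sup_j\|S_j\|^4)^{1/2}\le K_0\,\mathbb E\|S\|^2$ with an absolute constant $K_0$ (Lévy's inequality and the equivalence of Gaussian moments).
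- If $|\alpha_k|\le1$, then $\sum\alpha_kg_kf_k$ converges almost surely, and its second moment is at most that of $S$ (contraction principle).

**Lemma 3.1** *Let $T$ be admissible. Then $G=\sum_k\sqrt{m_k}\,g_ke_k$ converges almost surely and $R(T)\ge\frac12\mathbb E\|G\|^2$.*

**Proof**
Convergence follows from $m_k\le a_k$. The variables $x_k-a_kz_k/v_k$ are independent of each other and of $z$. Their variances $a_kb_k/v_k$ lie in $[m_k/2,m_k]$. Hence $U=\sum(x_k-a_kz_k/v_k)e_k$ converges and $\mathbb E\|U\|^2\ge\frac12\mathbb E\|G\|^2$.

Now $Tx-U$ is a function of $z$. By symmetry and convexity, $\mathbb E\|U+e\|^2\ge\mathbb E\|U\|^2$ for every $e\in B$. Conditioning on $z$ finishes the proof. ∎

### 3.3. Quasi-Optimality in Two Norms

The next result shows that the transfer in [1] does not extend to data-driven parameters.

**Proposition 3.2** *Let $\sigma(k)=k^{-\nu}$, $\gamma(k)=k^{-\beta}$, $\varepsilon=1$ and $\delta\le1$, where $\nu>0$ and $\beta>1/2$. Let $l(n)=2^{n-1}\ell$ with an integer $\ell\ge7$. Let $\hat n=l(n^*)$, where $n^*$ minimizes $\Psi_n=\|x^\delta_{l(n+1)}-x^\delta_{l(n)}\|^2$ over $n\ge1$. Then $\mathbb E\|x-x_{\hat n}^\delta\|^2\le C\,R(\mathrm{Id})$ uniformly in $\delta$. However, if $0<p\le1$ and $(\ell-2)(2\beta-1)<4p\nu$, then*
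$$\mathbb E\|A^p(x-x^\delta_{\hat n})\|^2\big/R(A^p)\to\infty\qquad(\delta\to0).$$

**Proof**
Constants do not depend on $\delta$. Put $\psi_n=l(n)^{1-2\beta}+\delta^2l(n)^{2\nu+1}$ and $\psi_*=\min_n\psi_n$. Lemma 3.1 and the cut-off at $n_0$ give, for $0\le p\le1$,
$$R(A^p)\asymp\sum_k\sigma(k)^{2p}m_k\asymp\delta^{(2\beta-1+2p\nu)/(\beta+\nu)},\qquad \psi_*\asymp R(\mathrm{Id}).$$
Both summands of $\psi_n$ are geometric in $n$, so $\sum_n(\psi_*/\psi_n)^{1/2}\le C$. The variable $\Psi_n/\psi_n$ lies between two constant multiples of a $\chi^2_{l(n)}/l(n)$ variable. As $l(n)\ge7$, its moments of order $3$ and $-3$ are bounded. By independence of the $\Psi_n$ we get $\mathbb P(n^*=n)\le C(\psi_*/\psi_n)^3$.

Also $(\mathbb E\|x-x_{l(n)}^\delta\|^4)^{1/2}\le C\psi_n$. By the Cauchy–Schwarz inequality the risk in $\mathcal X$ is at most $C\sum_n\psi_n(\psi_*/\psi_n)^{3/2}\le C\psi_*$.

For a small fixed $\kappa>0$, the same moment bounds show that
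$$\Big\{\inf_{n\ge2}\Psi_n>\kappa\psi_*,\quad x_{2\ell+1}^2\ge\kappa\Big\}$$
has probability at least $1/2$. The independent event $\{\Psi_1\le\kappa\psi_*\}$ has probability at least $C^{-1}\psi_*^{\ell/2}$. On the intersection $\hat n=\ell$, so $x_{2\ell+1}$ is discarded. The risk for $A^p$ is therefore at least $C^{-1}\psi_*^{\ell/2}$. Comparing exponents gives the claim. ∎

**Remark**
Longer blocks do not give optimality in all norms either. Suppose a rule never takes values in $[i-d,i+d)$, where $i>d$. Consider the model $a_j=c^{j-i}$, $b_j=e^{q(t_j-t_i)}$. With probability at least $1/2$ the rule discards $z_{i-d}$, or with probability at least $1/2$ it keeps $z_{i+d}$. For the corresponding coefficient functional the risk is at least $c^{-d}R(T)/64$. So every subsampling with unbounded steps is excluded.

## 4. Spectral Cut-Off in All Norms

### 4.1. Spread Operators

**Definition 4.1 (Spread operator)** *For $L>0$ put $J(k,L)=\{j\ge k:\ t_j-t_k\le L\}$ and*
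$$\mu(k,L)=\frac1{|J(k,L)|}\sum_{j\in J(k,L)}(t_j-t_k),\qquad\mu(L)=\inf_k\mu(k,L).$$
*The operator is called* spread *if $\mu(L)\to\infty$ as $L\to\infty$.*

The function $\mu$ is nondecreasing. If $\mu(L)>0$, then $h\le L$. Hence spread operators have $h<\infty$, which is the standing assumption on $\sigma$ in [1].

If $t_k$ is concave in $k$, then $\mu(L)\ge(L-h)/2$. If $|t'_k-t_k|\le D$ for all $k$, then $\mu'(L+2D)\ge\mu(L)-2D$. So $A$ is spread whenever $\sigma(k)$ is comparable to $(\ln(k+1))^{-\nu}$, to $k^{-\nu}$, or to $\exp(-\nu k^\beta)$ with $0<\beta\le1$.

There are two ways to fail.

- *Gaps.* If $\sigma(k)=e^{-k^2}$, as for the backward heat equation on an interval, then $h=\infty$.
- *Clusters.* Let the eigenvalue $2^{-n}$ have multiplicity $2^n$ if $n$ is a square, and multiplicity $1$ otherwise. Then $h<\infty$ and $\sigma(k)=k^{-1+o(1)}$. For fixed $L$, the first index $k$ of a large cluster has $\mu(k,L)\le L^22^{-n}$. Hence $\mu(L)=0$.

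### 4.2. Optimality Criteria

Let $\mathcal M$ be a set of models.

**Definition 4.2 (All norms criterion)** *There are a rule $\hat n$ and a constant $C$ such that*
$$\mathbb E\|T(x-x^\delta_{\hat n})\|^2\le C\,R(T) \tag{5}$$
*for all models in $\mathcal M$ and all admissible losses.*

**Definition 4.3 (Single norm criterion)** *For every sequence $w_k\ge0$ there are an estimator $f$ and a constant $C$, both depending on $w$, with the following property. For the $\ell^2$-valued loss $T_wx=(\sqrt{w_k}\,x_k)_k$,*
$$\mathbb E\|T_wx-f(z)\|^2\le C\,R(T_w)$$
*in all models of $\mathcal M$ for which $T_w$ is admissible.*

**Definition 4.4 (Mean intersection criterion)** *There is a rule $\hat n$ with $\sup_{\mathcal M}\mathbb E\rho(\hat n)^2<\infty$, where*
$$\rho(n)=\max\{1,\ s_{n+1},\ 1/s_n\}.$$

The last criterion is a version of the intersection criterion of [1] for random indices. Our main result is the following.

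**Theorem 4.1** *Fix $A$ and $0<q<r$. Read each criterion as the statement that it holds on $\mathcal M(c,q,r)$ for every $c\in(0,1)$. Then*
$$\begin{array}{ccc}A\textit{ is spread}&\Rightarrow&\textit{Mean intersection criterion}\\ \Uparrow&&\Downarrow\\ \textit{Single norm criterion}&\Leftarrow&\textit{All norms criterion}\end{array}$$
*and hence the four statements are equivalent.*

The bottom arrow is immediate. We prove the right arrow now, the top arrow in Section 5 and the left arrow in Section 6.

**Lemma 4.2 (Mean intersection criterion ⇒ All norms criterion)** *For every rule and every admissible loss,*
$$\mathbb E\|T(x-x^\delta_{\hat n})\|^2\le32K_0\,\big(\mathbb E\rho(\hat n)^2\big)^{1/2}R(T).$$

**Proof**
Put
$$G_j=\sum_{k\le j}\sqrt{m_k/a_k}\;x_ke_k,\qquad H_j=\sum_{k\le j}\sqrt{m_k/b_k}\;\eta_ke_k,$$
and let $G^*$ and $H^*$ be the suprema of their norms. Both sequences are distributed like the partial sums of $G$ in Lemma 3.1. For every $n$,
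$$T(x-x_n^\delta)=\sum_{k>n}\alpha_k(G_k-G_{k-1})-\sum_{k\le n}\alpha_k'(H_k-H_{k-1}).$$
Here $\alpha_k=\max\{1,s_k\}^{1/2}$ is nonincreasing and $\alpha'_k=\max\{1,1/s_k\}^{1/2}$ is nondecreasing. Summation by parts gives, for all $n$ at once,
$$\|T(x-x_n^\delta)\|\le2\alpha_{n+1}G^*+2\alpha'_nH^*\le2\rho(n)^{1/2}(G^*+H^*).$$
Insert $n=\hat n$, square, and apply the Cauchy–Schwarz inequality. The claim follows from
$$\big(\mathbb E(G^*+H^*)^4\big)^{1/2}\le4K_0\mathbb E\|G\|^2\le8K_0R(T).\qquad∎$$

**Remark**
Applied to all functionals, (5) says that the second moment operator of the error is at most $C$ times the posterior covariance operator.

## 5. Stopping Strategies

### 5.1. Comparison Schemes

We will compare each coefficient with later ones whose singular values are markedly smaller. No coefficient may be used too often in these comparisons.

**Definition 5.1 (Comparison scheme)** *A matrix $P_{kj}\ge0$ is a* comparison scheme *with gain $\Lambda$ and range $L$ if*

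- *$P_{kj}=0$ unless $j>k$ and $t_j-t_k\le L$;*
- *all row sums and all column sums are at most $1$;*
- *$\sum_jP_{kj}(t_j-t_k)\ge\Lambda$ for every $k$.*

**Lemma 5.1 (Spread ⇒ Comparison schemes)** *If $\mu(L)\ge8\Lambda>0$, there is a comparison scheme with gain $\Lambda$ and range $L$.*

**Proof**
Fix $N$ and let the rows $k>N$ be zero. We construct the rows $k=N,N-1,\dots,1$ in this order, keeping all column sums at most $1$. Row $k$ will be supported on $\{j:2\Lambda\le t_j-t_k\le L\}$ and will satisfy $\sum_jP_{kj}(t_j-t_k)=\Lambda$. Its sum is then at most $1/2$.

Suppose the rows $k>i$ are given. Put $J=J(i,L)$ and $\tau_j=t_j-t_i$. Let $\kappa_j=1-\sum_{k>i}P_{kj}$ be the unused capacity of column $j$. If $j\in J$, $k>i$ and $P_{kj}>0$, then $i<k<j$ and so $k\in J$. Therefore
$$\sum_{j\in J}(1-\kappa_j)\tau_j=\sum_{k\in J,\,k>i}\ \sum_{j\in J}P_{kj}\big((t_j-t_k)+\tau_k\big)\le\sum_{k\in J}\Big(\Lambda+\frac{\tau_k}2\Big).$$
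The indices with $\tau_j<2\Lambda$ contribute at most $2\Lambda|J|$ to $\sum_{j\in J}\kappa_j\tau_j$. Hence
$$\sum_{j\in J,\ \tau_j\ge2\Lambda}\kappa_j\tau_j\ge|J|\Big(\frac{\mu(i,L)}2-3\Lambda\Big)\ge\Lambda.$$
So we can put $P_{ij}=\vartheta\kappa_j$ for these $j$, with a suitable $\vartheta\in(0,1]$.

Every row and every column is supported in a finite set which does not depend on $N$. An entrywise limit along a subsequence $N\to\infty$ is therefore the required scheme. ∎

### 5.2. The Minimum Ratio Parameter

**Definition 5.2** *Given a comparison scheme and $\lambda>0$, the* minimum ratio parameter *$\hat n$ is the smallest minimizer over $n\ge1$ of*
$$F(n)=\sum_{k\le n}\Big(\sum_jP_{kj}\ln\frac{z_j^2}{z_k^2}-\lambda\Big). \tag{6}$$

For $\sigma(k)=k^{-\nu}$ one can take $P_{k,Kk}=1$ with an integer $K\ge2$. Then $\Lambda=L=2\nu\ln K$ and
$$\hat n=\operatorname*{argmin}_{n\ge1}\ e^{-\lambda n}\prod_{k\le n}\frac{z_{Kk}^2}{z_k^2}.$$
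For $\sigma(k)=e^{-\nu k}$ one replaces $Kk$ by $k+K$ and gets $\Lambda=L=2\nu K$.

**Theorem 5.2** *Let $h<\infty$ and $Q=e^{rh}/c$. Suppose that the scheme has gain $\Lambda$ and range $L$, and that*
$$\lambda\ge4\ln(10Q^2),\qquad q\Lambda\ge2\lambda. \tag{7}$$
*Then, in every model of $\mathcal M(c,q,r)$, the parameter $\hat n$ exists almost surely and*
$$\mathbb E\rho(\hat n)^2\le3e^{2rL}.$$
*In particular (5) holds with $C=32\sqrt3\,K_0e^{rL}$.*

Together with Lemma 5.1 this proves the top arrow of Theorem 4.1.

**Proof**
For an interval $I=\{n+1,\dots,n+d\}$ write
$$F(n+d)-F(n)=\sum_{k\in I}\Delta_k+W_I,$$
where
$$\Delta_k=\sum_jP_{kj}\ln\frac{v_j}{v_k}-\lambda,\qquad W_I=\sum_j\theta_j\ln Z_j^2,\qquad\theta_j=\sum_{k\in I}P_{kj}-\mathbf 1_I(j)\sum_iP_{ji}.$$
The row and column conditions give $|\theta_j|\le1$ and $\sum_j|\theta_j|\le2d$. By (4),
$$\mathbb E\,e^{\pm W_I/4}\le4^d. \tag{8}$$
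Put $\lambda'=\lambda-\ln2$. Markov's inequality and (7) give, for either sign,
$$\mathbb P(\pm W_I\ge\lambda'd)\le(5e^{-\lambda/4})^d\le(2Q^2)^{-d}. \tag{9}$$

Let $n_1\le n_0$ be the last index with $s_k\ge e^{rL}$, and let $n_1=0$ if there is none. By (1) and (2) we have $s_{k+1}\ge s_k/Q$. We distinguish three positions of $n$.

*Case 1: $n=n_0+d$ with $d\ge1$.*
For $j>k>n_0$ we have $v_k\le2b_k$ and $v_j\ge b_ke^{q(t_j-t_k)}$. Hence $\Delta_k\ge q\Lambda-\ln2-\lambda\ge\lambda'$. By (9),
$$\mathbb P\big(F(n)\le F(n_0)\big)\le(2Q^2)^{-d},\qquad\text{while}\quad\rho(n)\le Q^d.$$
These probabilities are summable. By the Borel–Cantelli lemma the minimum of $F$ is attained almost surely.

*Case 2: $n=n_1-d\ge1$ with $d\ge1$.*
If $k\le n_1$ and $P_{kj}>0$, then $a_j\le a_k$ and $b_j\le e^{rL}b_k\le a_k$. So $v_j\le2v_k$ and $\Delta_k\le-\lambda'$. By (9),
$$\mathbb P\big(F(n)\le F(n_1)\big)\le(2Q^2)^{-d},\qquad\text{while}\quad\rho(n)\le Q^de^{rL}.$$

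*Case 3: $n_1\le n\le n_0$.*
Here $\rho(n)\le e^{rL}$.

Summing the three cases gives $\mathbb E\rho(\hat n)^2\le e^{2rL}\big(1+2\sum_{d\ge1}2^{-d}\big)=3e^{2rL}$. ∎

**Remark**
With $\lambda=\sqrt\Lambda$ we get a one-parameter family of rules which depends only on $A$. For any $c,q,r$, all sufficiently large $\Lambda$ fulfil (7). The proof is unchanged if $F$ is minimized over $n\le N$ for some fixed $N\ge n_0$. Then only finitely many coefficients are used.

### 5.3. Correlated Coefficients

The covariances need not be diagonal in the basis $\{u_k\}$.

**Theorem 5.3** *Let $(a,b)\in\mathcal M(c,q,r)$, $h<\infty$ and $D\ge1$. Let $(x_k)$ and $(\eta_k)$ be two independent centred Gaussian sequences with*
$$D^{-1}\operatorname{diag}(a)\le\operatorname{Cov}(x)\le\operatorname{diag}(a),\qquad D^{-1}\operatorname{diag}(b)\le\operatorname{Cov}(\eta)\le\operatorname{diag}(b)$$
*as quadratic forms on finite sequences. Suppose $\lambda\ge8\ln(6DQ^2)$ and $q\Lambda\ge2\lambda$. Then the minimum ratio parameter fulfils (5) with $C=32\sqrt3\,K_0De^{rL}$ for every loss admissible for $(a,b)$. Here $R(T)$ is the Bayes risk of the correlated problem.*

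**Proof**
Adding independent centred Gaussian sequences to $x$ and $\eta$ produces the diagonal model. By Jensen's inequality, a convex function of finitely many coefficients therefore has at most the expectation it has in the diagonal model. Applied to maxima of partial sums, this gives the almost sure convergence of $Tx$. It also preserves the bounds for $G^*$ and $H^*$ in Lemma 4.2.

Conversely, write $x=x'+x''$ and $\eta=\eta'+\eta''$ with independent summands, where $(x',\eta')$ follows the diagonal model $(a/D,b/D)$. Revealing $x''$ and $\eta''$ can only decrease the Bayes risk. Lemma 3.1 thus gives $R(T)\ge\mathbb E\|G\|^2/(2D)$.

It remains to replace (8). Consider finitely many exponents $0\le\theta_j\le1$. The comparison for convex functions gives
$$\mathbb E\prod|Z_j|^{\theta_j/2}\le\mathbb E\exp\Big(\sum\theta_jZ_j^2/4\Big)\le\prod(1-\theta_j/2)^{-1/2}\le\prod2^{\theta_j}.$$
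Given $x''$ and $\eta''$, the $Z_j$ are independent normal variables with variance $1/D$. A negative absolute moment of such a variable is largest when its mean is zero. So (4) gives
$$\mathbb E\prod|Z_j|^{-\theta_j/2}\le\prod(2D^{1/4})^{\theta_j}.$$
Separating positive and negative exponents by the Cauchy–Schwarz inequality, we get $\mathbb E\,e^{\pm W_I/8}\le(2D^{1/4})^d$. The probability in (9) is then at most $(3De^{-\lambda/8})^d\le(2Q^2)^{-d}$. The rest of the proof of Theorem 5.2 is unchanged. ∎

### 5.4. Known Colour

The restriction to spread operators is caused by the unknown colour alone.

**Theorem 5.4** *Let $A$ be any operator as in Section 2.1. Fix $c$, and fix $\varepsilon$ such that $\varepsilon/\sigma$ is nondecreasing. Then the all norms criterion holds on the set of all models with this $\varepsilon$ which fulfil (1) and (3).*

**Proof**
Since $s_k\to0$, the averages of $\sigma(k)^2z_k^2/\varepsilon(k)^2=\delta^2(1+s_k)Z_k^2$ converge to $\delta^2$ almost surely. So a rule may use $b$. Put $\Theta=5c^{-13}$ and call $k$ *accepted* if
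$$\prod_{j=k-d}^{k-1}z_j^2\ge(\Theta b_k)^d\qquad\text{for all }12\le d\le k-1.$$
In particular all $k\le12$ are accepted. Let $\hat n$ be the largest accepted index.

*Stopping too late.* Let $k>\max\{12,n_0\}$ and $d=\max\{12,k-n_0\}$. The indices $j$ of the product include $n_0$ and are at least $n_0-11$. They satisfy $a_j\le c^{-12}a_{n_0+1}\le c^{-12}b_k$, so $v_j\le2c^{-12}b_k$. Moreover $v_{n_0}\le2a_{n_0}\le2c^{-d}s_kb_k$. Hence $\prod_j(v_j/b_k)\le(2c^{-13})^ds_k$. Markov's inequality for the square of the product gives
$$\mathbb P(k\text{ is accepted})\le(12/25)^ds_k^2\le2^{-(k-n_0)}s_k^2.$$
Thus $\hat n$ is finite almost surely and $\mathbb E s_{\hat n}^{-2}\le2+s_{12}^{-2}$. Here $s_{12}\ge c^{11}b_1/b_{12}$, and this bound does not depend on $\gamma$ or $\delta$.

*Stopping too early.* Let $u\ge256\,\Theta$. If $s_{\hat n+1}\ge u$, then the last $k$ with $s_k\ge u$ is not accepted. For $j<k$ we have $z_j^2/b_k\ge uZ_j^2$. By (4),
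$$\mathbb P(s_{\hat n+1}\ge u)\le\sum_{d\ge12}(16\Theta/u)^{d/4}\le2(16\Theta/u)^3.$$

So $\mathbb E\rho(\hat n)^2$ is uniformly bounded. Lemma 4.2 applies, since its proof uses only the monotonicity of $s_k$. ∎

## 6. Operators which are not Spread

We first construct two models which are hard to distinguish, although a certain coefficient is mainly noise in one and mainly signal in the other. Then we combine a sequence of such pairs into one loss.

The Kullback–Leibler divergence between the laws $\mathbb P$ and $\mathbb P'$ of $z$ in two models is given by
$$2\,\mathrm{KL}(\mathbb P,\mathbb P')=\sum_j\phi(v_j/v_j'),\qquad\phi(u)=u-1-\ln u.$$

**Lemma 6.1** *Let $S$ be an event determined by $z$. If $v_k\ge1$ and $\mathbb E[z_k^2\mathbf 1_{S^c}]\le1/64$, then*
$$\mathbb E'[z_k^2\mathbf 1_S]\ge\tfrac1{64}\,e^{-2\mathrm{KL}(\mathbb P,\mathbb P')}.$$

**Proof**
Let $S_1=S\cap\{|z_k|\ge1/4\}$. Then $\mathbb P(S_1)\ge\frac34-\frac{16}{64}=\frac12$. Restricting both laws to the partition $\{S_1,S_1^c\}$ gives
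$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\tfrac12\ln\big(1/\mathbb P'(S_1)\big)-\ln2.$$
So $\mathbb P'(S_1)\ge\frac14e^{-2\mathrm{KL}(\mathbb P,\mathbb P')}$, and $z_k^2\ge1/16$ on $S_1$. ∎

**Lemma 6.2 (Two models)** *Suppose that $A$ is not spread and $0<q<r$. Then there is $c\in(0,1)$ with the following property. For every $n\ge1$ there are indices $i\le k\le i'$, with $i$ as large as we wish, and models $(a^0,b^0),(a^1,b^1)\in\mathcal M(c,q,r)$ such that*

(a) *$a_j^0=c^{j-i}\le a^1_j\le c^{j-i'}$ for all $j$, and $b^0_j\le1$ for $j\le i$;*

(b) *no real estimator $f$ fulfils both $\mathbb E_0(f-x_k)^2\le n\,a^0_k$ and $\mathbb E_1(f-x_k)^2\le n\,b^1_k$.*

**Proof**
Let $c\le1/2$, $L>0$, $i\le i'$ and $t_*\ge t_i$ be such that $\tau_j=t_j-t_*$ is at least $L$ for all $j>i'$. These quantities will be chosen below. Define
$$a_j^0=c^{j-i},\qquad b_j^0=e^{q\tau_j},$$
$$a^1_j=\begin{cases}c^{j-i}&j<i\\1&i\le j\le i'\\c^{j-i'}&j>i'\end{cases}\qquad\qquad b_j^1=\min\big\{e^{q\tau_j},\ e^{r\tau_j-(r-q)L}\big\}.$$
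Both models lie in $\mathcal M(c,q,r)$, and (a) holds.

For $j<i$ the signal variances agree and the noise variances are at most $1$. For $j>i'$ the noise variances agree and are at least $1$. Hence $v_j^0/v_j^1$ and its inverse differ from $1$ by at most $c^{i-j}$ in the first range, and by at most $c^{j-i'}$ in the second. Since $\phi(u)\le(u-1)^2$ for $|u-1|\le1/2$, the indices outside $[i,i']$ contribute at most $1$ to $2\,\mathrm{KL}$, in either direction.

Suppose that $f$ fulfils both inequalities in (b). Then $\mathbb E_0f^2\le4na_k^0$ and $\mathbb E_1(f-z_k)^2\le4nb_k^1$. For $S=\{|f|\ge|z_k|/2\}$ this gives
$$\mathbb E_0[z_k^2\mathbf 1_S]\le16n\,a_k^0,\qquad\mathbb E_1[z_k^2\mathbf 1_{S^c}]\le16n\,b_k^1. \tag{10}$$
We choose the parameters so that (10) is impossible for every event $S$.

*Case 1: $h=\infty$.*
Take $c=1/2$ and an integer $d$ with $2^d\ge1024n$. Choose $k$ with a large gap $L=t_{k+1}-t_k$, and put $i=k-d$, $i'=k$ and $t_*=t_k$. Note that $i\to\infty$ as $L\to\infty$.

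For $i\le j\le k$ we have $2^{-d-1}\le v_j^0/v_j^1\le2$. Therefore
$$2\,\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le1+(d+1)(d+2).$$
Moreover $v_k^0\ge1$ and $16na_k^0\le1/64$. Lemma 6.1 for the event $S^c$, together with (10), gives
$$\tfrac1{64}e^{-1-(d+1)(d+2)}\le16n\,b_k^1=16n\,e^{-(r-q)L}.$$
This is false for large $L$.

*Case 2: $h<\infty$.*
Fix $M>\sup_L\mu(L)$ and take $c=e^{-6-2qM}$. For large $L$ choose $i$ with $\mu(i,L)<M$. For every fixed index $j$ we have $\mu(j,L)\to\infty$, so again $i\to\infty$ as $L\to\infty$. Put
$$t_*=t_i,\qquad i'=\max J(i,L),\qquad N=i'-i+1,\qquad k=i+\lceil N/2\rceil-1.$$
Then $N\ge L/h$. At least half of the indices in $[i,i']$ are $\ge k$, so $\tau_k\le2M$.

For $i\le j\le i'$ we have $\frac12e^{-q\tau_j}\le v_j^1/v_j^0\le2$, and hence $\phi(v_j^1/v_j^0)\le2+q\tau_j$. Consequently
$$2\,\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le1+(2+qM)N.$$
Moreover $v_k^1\ge1$, and $16nb_k^1\le16ne^{2rM-(r-q)L}\le1/64$ for large $L$. Lemma 6.1 and (10) give
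$$\tfrac1{64}e^{-1-(2+qM)N}\le16n\,c^{N/2-1}=\frac{16n}c\,e^{-(3+qM)N}.$$
This is false for large $L$, because $N\to\infty$. ∎

**Lemma 6.3 (Single norm criterion ⇒ Spread)** *Suppose that $A$ is not spread, and take $c$ from Lemma 6.2. Then the single norm criterion fails on $\mathcal M(c,q,r)$.*

**Proof**
We apply Lemma 6.2 successively for $n=1,2,\dots$. Denote the indices of the $n$-th pair by $i_n\le k_n\le i_n'$. Denote its values $a^0_{k_n}$ and $b^1_{k_n}$ by $\alpha_n=c^{k_n-i_n}\le1$ and $\beta_n$. Put
$$V_0=1,\qquad\omega_n=V_{n-1}/\alpha_n,\qquad V_n=V_{n-1}+\omega_n.$$
At step $n\ge2$ we take $i_n>i'_{n-1}$ so large that
$$V_{n-1}\,c^{\,i_n-i_l'}\le2^{-n}\omega_l\min\{\alpha_l,\beta_l\}\qquad\text{for all }l<n. \tag{11}$$
This is possible because all other quantities in (11) are already fixed. Let $w_{k_n}=\omega_n$, and let $w_k=0$ for all other $k$.

Consider either model of the $l$-th pair. By (a) and (11),
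$$\sum_{n>l}\omega_na_{k_n}\le\sum_{n>l}V_{n-1}c^{\,i_n-i_l'}\le\omega_l\min\{\alpha_l,\beta_l\}.$$
In particular $T_w$ is admissible. The sum $\sum_{n<l}\omega_nb_{k_n}$ is at most $V_{l-1}=\omega_l\alpha_l$ in model $0$. In model $1$ it is at most $V_{l-1}\beta_l\le\omega_l\beta_l$. The cut-off at $n_0$ shows $R(T_w)\le\sum_kw_km_k$, and so
$$R_0(T_w)\le3\omega_l\alpha_l,\qquad R_1(T_w)\le3\omega_l\beta_l.$$

Suppose an estimator fulfilled Definition 4.3 for this $w$ with constant $C$. Its coordinate $k_l$, divided by $\sqrt{\omega_l}$, would estimate $x_{k_l}$ with risks at most $3C\alpha_l$ and $3C\beta_l$ in the two models. For $l\ge3C$ this contradicts (b). ∎

This completes the proof of Theorem 4.1.

## 7. Conclusion

Optimality of a data-driven parameter in one norm does not imply optimality in another, even for polynomial spectra and white noise. A transfer principle holds nevertheless. If every diagonal quadratic loss admits its own order optimal estimator on all the classes $\mathcal M(c,q,r)$, then on each class one cut-off index is order optimal for all losses at once. This happens exactly for spread operators, and the minimum ratio parameter is such an index.

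The constants in (7) and Theorem 5.2 are large and have not been optimized, and we make no claim about numerical performance. For operators with $h<\infty$ which are not spread, the lower bound is proved only for sufficiently small $c$. The threshold value of $c$ for such an operator remains open.
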